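\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\cL}{\mathcal{L}}

\title{On the Return of the Tracy--Widom Law for Multiple Largest Roots with a Common Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A union-intersection test built from $m$ independent greatest root statistics in dimension $p$ can be calibrated by a Gumbel distribution. In many designs the roots are dependent, because every component test uses the same error matrix or the same control sample. We find the null limit of the maximum when $m$ is exponentially large in $p$, and show that it changes at an explicit rate $c_*$. If $\log m/p$ tends to a positive limit below $c_*$, the fluctuations are of order $1/p$ and the limit is the sum of independent Gumbel and normal variables. Above $c_*$ they grow back to order $p^{-2/3}$ and the limit is the Tracy--Widom law, as it is for a single root. The maximum is then asymptotically an affine function of one extreme eigenvalue of the shared matrix, and the maximizing direction localizes on the corresponding eigenvector. The threshold can be very small: $c_*\approx0.002$ when every sample has $4p$ degrees of freedom.

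\smallskip
\noindent AMS 2020 subject classifications: 60B20, 60F10, 60G70, 62H15.

\noindent Key words and phrases: Comparison with a control, greatest root statistic, Gumbel distribution, large deviations, MANOVA, phase transition, Tracy--Widom laws
\end{abstract}

\section{Introduction}

For Gaussian data, union-intersection tests about mean vectors and covariance matrices reduce to the comparison of two independent Wishart matrices $A\sim W_p(\Sigma,n_1)$ and $B\sim W_p(\Sigma,n_2)$. The test statistic is the \emph{greatest root} $\theta$, the largest solution of
\[
\det[B-\theta(A+B)]=0 .
\]
Its logit is the logarithm of the largest eigenvalue of $A^{-1}B$. Its distribution does not involve $\Sigma$, so we take $\Sigma=I_p$. Ch\'etelat, Narayanan and Wells (2015) studied a global hypothesis made of $m$ such comparisons, each with its own pair of matrices. They proved that the maximum of the $m$ independent roots has a Gumbel limit when $m\to\infty$ and $m=O(p^{2/3})$.

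Now let the comparisons share a matrix. Thus $A\sim W_p(I_p,n_1)$ and $B_1,\dots,B_m\sim W_p(I_p,n_2)$ are independent, and the $k$th root is computed from $(A,B_k)$. This happens when $m$ covariance matrices are compared with one control, and when $m$ orthogonal hypotheses in a MANOVA are tested against one residual matrix. The univariate versions go back to Finney (1941) and Dunnett (1955). Taking the maximum over more and more $k$ suppresses the randomness of the $B_k$, but it does nothing to that of $A$. We ask which features of $A$ survive in the maximum, and which distribution they produce.

The answer is a phase transition at $m\approx e^{c_*p}$. Below it, $A$ enters through a linear statistic of its whole spectrum, which adds a normal term to the Gumbel variable. Above it, a single eigenvalue of $A$ takes over, and the maximum has a Tracy--Widom limit.

For $m=1$ the Tracy--Widom limit is due to Johnstone (2008). For exponentially large $m$ one needs the large deviations of a root given $A$, that is, of a Wishart matrix with population covariance $A^{-1}$. Maillard (2021) derived the rate function of the largest eigenvalue for a general population and found that it can have a point of non-analyticity. Husson and McKenna (2024) proved the large deviation principle. For the largest eigenvalue, the function $I$ and the point $\lambda_*$ below are special cases of theirs. These results determine the tail up to a factor $e^{o(p)}$, which gives a law of large numbers for the maximum but no limit distribution. For the populations that occur here, we determine the tail up to a factor $1+o(1)$ before the transition and up to a polynomial factor throughout, at both ends of the spectrum.

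The mechanism resembles the one found by Baik and Lee (2016) in the spherical Sherrington--Kirkpatrick model, whose free energy has Gaussian fluctuations at high temperature and Tracy--Widom fluctuations at low temperature. Our treatment of a saddle point near the spectral edge follows their idea. Johansson (2007) gave a different passage between the Gumbel and Tracy--Widom laws, through determinantal processes. Here the passage is produced just by increasing the number of tests.

\section{Tracy--Widom Distribution and Wishart Spectra}

We collect the known results that will be used. Write $a=n_1/p$ and $b=n_2/p$. Throughout, $p\to\infty$, $a$ has a limit in $(1,\infty)$ and $b$ has a limit in $(0,\infty)$. All formulas are evaluated at the current values of $a$ and $b$.

Let $\ell_1\le\dots\le\ell_p$ be the eigenvalues of $A/p$. Let $\mu$ be the Marchenko--Pastur law, with density $\sqrt{(x_+-t)(t-x_-)}/(2\pi t)$ between $x_\pm=(\sqrt a\pm1)^2$. Put
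\[
g(x)=\int\frac{\mu(dt)}{t-x},\qquad U(x)=\int\log|t-x|\,\mu(dt),\qquad
\cL(x)=\sum_{j=1}^p\log|\ell_j-x|-pU(x).
\]
The map $x(u)=(a-u)(u-1)/u$ sends $(1,\sqrt a]$ onto $(0,x_-]$ and $[-\sqrt a,0)$ onto $[x_+,\infty)$. On these intervals
\begin{equation}\label{MP}
g(x(u))=\frac u{a-u},\qquad U(x(u))=a\log a-u-\log|u|-(a-1)\log(a-u).
\end{equation}

\noindent\textbf{(F1)} Fix $0<\eta<1/20$. Call $A$ \emph{rigid} if, for each $j$ and each $t$ between the $(j-1)/p$ and $j/p$ quantiles of $\mu$,
\[
|\ell_j-t|\le p^{-2/3+\eta}\min(j,p+1-j)^{-1/3}.
\]
Then $A$ is rigid with probability tending to one (Bloemendal et al., 2014, Theorem 2.10). For rigid $A$, the functions $\cL,\cL',\cL''$ are $O(p^\eta)$ at any fixed distance from $[x_-,x_+]$.

\medskip
\noindent\textbf{(F2)} Let $F_1$ be the law of Tracy and Widom (1996) for the orthogonal ensemble. Both
\[
p^{2/3}a^{1/6}x_-^{-2/3}(x_--\ell_1)\qquad\text{and}\qquad p^{2/3}a^{1/6}x_+^{-2/3}(\ell_p-x_+)
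\]
converge in distribution to $F_1$. At each edge the rescaled eigenvalues converge to the orthogonal Airy point process (Johnstone, 2001; Feldheim and Sodin, 2010). This process is simple, so $\ell_2-\ell_1$ and $\ell_p-\ell_{p-1}$ exceed $p^{-3/4}$ with probability tending to one.

\medskip
\noindent\textbf{(F3)} Suppose $x(u)$ and $x(u')$ converge to points outside the limiting support. Then $\cL(x(u))$ and $\cL(x(u'))$ are asymptotically jointly normal. The asymptotic mean of $\cL(x(u))$ and the asymptotic covariance are
\[
\tfrac12\log(1-u^2/a)\qquad\text{and}\qquad-2\log(1-uu'/a).
\]
This is Theorem 1.1 of Bai and Silverstein (2004), whose Lemma 1.1 allows the test functions to converge with $p$. To read off the constants, put $t=a+1-2\sqrt a\cos\vartheta$. A test function $\sum_k\beta_k\cos k\vartheta$ has asymptotic mean $\frac12\sum_{k\ge1}\beta_{2k}$ and variance $\frac12\sum_k k\beta_k^2$. For $\log|t-x(u)|$ one has $\beta_k=-2(u/\sqrt a)^k/k$ when $k\ge1$.

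\medskip
\noindent\textbf{(F4)} Let $A$ be deterministic. Suppose that the spectral distribution of $A/p$ tends to the limit of $\mu$, and that its extreme eigenvalues tend to the ends of the support. Put
\[
\lambda_\pm=\Big(\frac{\sqrt{ab}\pm\sqrt{a+b-1}}{a-1}\Big)^2 .
\]
Then the largest eigenvalue of $A^{-1}B_1$ is $\lambda_++o_P(1)$. If $\lim b>1$, the smallest is $\lambda_-+o_P(1)$. See Wachter (1980) for the limiting spectrum and Bai and Silverstein (1998) for the absence of outliers.

\section{Main Result}

The shared matrix can stand on either side of the comparison, and a sign $\eps$ records which. Let $\Lambda_k$ be the largest eigenvalue of $A^{-1}B_k$ if $\eps=1$, and the smallest if $\eps=-1$. Put
\[
T=\max_{1\le k\le m}\eps\log\Lambda_k .
\]
Thus $T$ is the maximal logit of the greatest roots of $(A+B_k)^{-1}B_k$ when $\eps=1$, and of $(A+B_k)^{-1}A$ when $\eps=-1$. Define
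\[
r=\eps\sqrt a,\qquad x_*=(r-1)^2,\qquad \lambda_*=\frac{b+r-1}{(r-1)^2}.
\]
If $\eps=1$, let $\ell_*=\ell_1$, $\lambda_0=\lambda_+$ and $J=(0,x_*]$. If $\eps=-1$, we assume $\lim b>1$ and let $\ell_*=\ell_p$, $\lambda_0=\lambda_-$ and $J=[x_*,\infty)$. The critical rate is
\begin{equation}\label{cstar}
c_*=\frac12\log\frac{b^{\,b}\,(a+b-1)^{a+b-1}}{(b+r-1)^{b-1}\,(a+b-r)^{a+b}}
\end{equation}
if $\lambda_*>0$, and $c_*=\infty$ otherwise.

For $\lambda>0$ with $\eps(\lambda-\lambda_0)>0$, and for $x\in J$, let
\[
L(x)=\frac bx+g(x),\qquad \psi(x)=\lambda x-b\log x+U(x),
\]
so that $\psi'=\lambda-L$ and $L(x_*)=\lambda_*$. By Lemma \ref{alg} below, $L$ has one critical point $x_0$ in $J$, and $L(x_0)=\lambda_0$. Let $x_1$ be the solution of $L(x)=\lambda$ on the side of $x_0$ away from $x_*$.

Call $\lambda$ \emph{subcritical} if $\eps(\lambda_*-\lambda)>0$. There is then a second solution $x_2$, between $x_0$ and $x_*$. Otherwise call $\lambda$ \emph{supercritical} and set $x_2=x_*$. Write $x_i=x(u_i)$, and define $I$ and the centering $\lambda_m$ by
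\[
I(\lambda)=\tfrac12\big(\psi(x_2)-\psi(x_1)\big),\qquad pI(\lambda_m)=\log m .
\]
The remaining constants are evaluated at $\lambda=\lambda_m$. Let $\kappa=\lambda|x_2-x_1|/2$. In the supercritical case put
\[
q=\frac{1-\lambda_*/\lambda}{1-x_1/x_*}.
\]
In the subcritical case put $q=0$ and, with $R(\lambda)=(a-1)^2(\lambda-\lambda_-)(\lambda-\lambda_+)$,
\[
\sigma^2=-\frac12\log\Big(1-\frac{R(\lambda)}a\Big),\qquad
K=\Big(\frac{|u_1|(u_1+b-1)}{16\pi(1+\lambda)\kappa^3}\Big)^{1/2}.
\]

\begin{thm}\label{main}
Suppose that $\liminf\log m/p>0$. If $\eps=-1$, suppose also that $\log m=O(p)$.
\begin{enumerate}
\item[(i)] If $\log m/p$ has a limit smaller than $\lim c_*$, then $\sigma$ has a limit $\sigma_\infty\in(0,\infty)$ and
\[
p\kappa\,(T-\eps\log\lambda_m)+\tfrac12\log p-\log K\ \Rightarrow\ G+\sigma_\infty Z-\tfrac12\sigma_\infty^2,
\]
where $G\sim\mathrm{Gumbel}(0,1)$ and $Z\sim N(0,1)$ are independent.

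\item[(ii)] In all cases, for every $\delta>0$,
\begin{equation}\label{expansion}
T=\eps\log\lambda_m+\eps q\,\frac{x_*-\ell_*}{x_*}+O_P(p^{-1+\delta}).
\end{equation}
If $\log m\ge c_*p+p^{2/3+\delta}$ for some $\delta>0$, then
\[
\frac{p^{2/3}a^{1/6}x_*^{1/3}}{q}\,(T-\eps\log\lambda_m)\ \Rightarrow\ F_1 .
\]

\item[(iii)] Let $k$ attain the maximum, let $w$ be a unit eigenvector of $A^{-1/2}B_kA^{-1/2}$ for $\Lambda_k$, and let $e_*$ be a unit eigenvector of $A/p$ for $\ell_*$. Then $(w^Te_*)^2-q\to0$ in probability.
\end{enumerate}
\end{thm}

The proof rests on five lemmas. The first checks the constants.

\begin{lem}\label{alg}
The function $L$ has exactly one critical point $x_0$ in $J$, and $L(x_0)=\lambda_0$. We have $I'(\lambda)=(x_2-x_1)/2$, and $I$ increases from $0$ to $\infty$ as $\lambda$ moves away from $\lambda_0$. If $\lambda_*>0$, then $I(\lambda_*)=c_*$. For subcritical $\lambda$,
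\begin{equation}\label{ids}
\lambda x_i=u_i+b-1,\quad u_1u_2=\frac{a\lambda}{1+\lambda},\quad |u_2-u_1|=\frac{\sqrt{R(\lambda)}}{1+\lambda},\quad
\frac{x_2L'(x_2)}\lambda=\frac{u_2-u_1}{u_1(1-u_2^2/a)} .
\end{equation}
\end{lem}

\begin{proof}
By \eqref{MP}, $L(x(u))=(u+b-1)/x(u)$, a rational function of degree two. More explicitly,
\begin{equation}\label{quad}
L(x(u))-\lambda=\frac{(1+\lambda)u^2-((a+1)\lambda-b+1)u+a\lambda}{u\,x(u)} .
\end{equation}
The numerator has discriminant $R(\lambda)$. So there are two critical points in all, with critical values $\lambda_\pm$.

Now $L'\to+\infty$ at both edges $x_\pm$. Also $L\to\infty$ at $0$, and $L(x)\sim(b-1)/x$ at infinity if $b>1$. Hence one critical point is a minimum in $(0,x_-)$, and for $b>1$ the other is a maximum in $(x_+,\infty)$. Since $L$ takes no value in $(\lambda_-,\lambda_+)$, their values are $\lambda_+$ and $\lambda_-$ respectively.

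The formula for $I'$ holds because each $x_i$ is either a critical point of $\psi$ or constant in $\lambda$. The divergence of $I$ follows from $I'\to x_*/2$ when $\eps=1$, and from $x_1\sim(b-1)/\lambda$ as $\lambda\to0$ when $\eps=-1$. The identities \eqref{ids} follow from \eqref{quad} and $x'(u)=(a-u^2)/u^2$.

Finally, at a zero $u$ of \eqref{quad}, the value of $\psi$ is a constant independent of $u$ plus
\[
(b-1)\log|u|-b\log|u-1|-(a+b-1)\log(a-u).
\]
At $\lambda=\lambda_*$ the zeros are $u_2=r$ and $u_1=r(b+r-1)/(a+b-r)$. They satisfy
\[
\frac{u_1-1}{u_2-1}=\frac b{a+b-r},\qquad \frac{a-u_1}{a-u_2}=\frac{a+b-1}{a+b-r},
\]
and substitution gives \eqref{cstar}.
\end{proof}

In the other lemmas $A$ is a fixed rigid matrix and $n=n_2$. We fix a small $\delta_0>0$ and call $\lambda$ \emph{admissible} if
\[
\lambda\ge\lambda_++\delta_0\quad(\eps=1),\qquad \delta_0\le\lambda\le\lambda_--\delta_0\quad(\eps=-1).
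\]
An admissible $\lambda$ is \emph{strictly subcritical} if $\eps(\lambda_*-\lambda)\ge\delta_0$. All estimates are uniform over rigid $A$ and over the stated range of $\lambda$. The positive constants $c,C$ may depend on $\delta_0$, $\eta$ and the limits of $a,b$.

Let $D=\lambda A$, with eigenvalues $d_j=p\lambda\ell_j$, and put
\[
\Psi(z)=z-n\log z+\sum_j\log|d_j-z| .
\]
Then
\begin{equation}\label{Psipsi}
\Psi(p\lambda x)=p\psi(x)+\cL(x)+(p-n)\log(p\lambda).
\end{equation}
Consider the interval $(0,d_1)$ if $\eps=1$, and $(d_p,\infty)$ if $\eps=-1$. The function $\eps\Psi'$ is negative near both ends. By (F1) it is positive at $p\lambda x_0$ for admissible $\lambda$ and large $p$. So $\Psi'$ has two zeros there, which we call $z_1$ and $z_2$, with $z_2$ nearer to the spectrum.

There is another zero between any two consecutive distinct $d_j$. Counting the degree of the rational function $\Psi'$ shows that these are all its complex zeros, and that all are simple. Moreover
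\begin{equation}\label{z1}
z_1\asymp p,\qquad |d_j-z_1|\asymp p\lambda,\qquad z_1\Psi''(z_1)=1-\sum_j\frac{d_j}{(d_j-z_1)^2}\asymp1 .
\end{equation}
For bounded $\lambda$ this follows from \eqref{Psipsi}, (F1) and $L'(x_1)<0$. For large $\lambda$ it follows from $z_1=n(1+O(1/\lambda))$.

Define the rate given $A$ and the conditional tail by
\[
pI_A(\lambda)=\tfrac12\big(\Psi(z_2)-\Psi(z_1)\big),\qquad h(\lambda)=\PP(\eps\Lambda_1>\eps\lambda\mid A).
\]
Differentiating \eqref{Psipsi} at its critical points gives
\begin{equation}\label{slope}
I_A'(\lambda)=\frac{z_2-z_1}{2p\lambda},\qquad c\le\eps I_A'(\lambda)\le C .
\end{equation}

We begin with an exact formula. It uses the decomposition familiar from the tube and Euler characteristic methods (Kuriki and Takemura, 2001; Takayama et al., 2020). For a unit vector $w$, let $D_w$ be the compression of $D$ to $w^\perp$. With $B'\sim W_{p-1}(I_{p-1},n-1)$, let
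\[
\Phi(w)=\E\big[\det(\eps(D_w-B'))\,;\ \eps(D_w-B')\text{ is positive definite}\big].
\]

\begin{lem}\label{exact}
For every $\lambda>0$, the density of $\log\Lambda_1$ at $\log\lambda$, given $A$, is
\[
f(\lambda)=\frac{(\det D)^{-1/2}}{2^{n/2+1}\Gamma(n/2)(2\pi)^{(p-1)/2}}
\int_{S^{p-1}}(w^TD^{-1}w)^{-(n+1)/2}e^{-w^TDw/2}\,\Phi(w)\,dw,
\]
where $dw$ is surface measure.
\end{lem}

\begin{proof}
Write $B_1=Y^TY$ with $Y$ standard Gaussian of size $n\times p$. The matrix $M=YD^{-1/2}$ has density $(2\pi)^{-np/2}(\det D)^{n/2}e^{-\mathrm{tr}(MDM^T)/2}$. Its relevant extreme singular value is $\tau=(\Lambda_1/\lambda)^{1/2}$.

Decompose $M=\tau vw^T+M'$, where $v,w$ are unit singular vectors and $M'$ maps $w^\perp$ to $v^\perp$. This parametrization is two to one. Its Jacobian is $\tau^{n-p}|\det(\tau^2-M'^TM')|$, with the determinant taken on $w^\perp$. Indeed, rotating $(v,w)$ towards another singular pair, with value $\tau_j$, contributes $|\tau^2-\tau_j^2|$, and each of the $|n-p|$ unpaired directions contributes $\tau$.

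We have $\mathrm{tr}(MDM^T)=\tau^2w^TDw+\mathrm{tr}(M'D_wM'^T)$. At $\tau=1$, integration over those $M'$ for which $\tau$ is extreme therefore gives
\[
(2\pi)^{(n-1)(p-1)/2}(\det D_w)^{-(n+1)/2}\,\Phi(w).
\]
It remains to use $\det D_w=(w^TD^{-1}w)\det D$, the area $2\pi^{n/2}/\Gamma(n/2)$ of $S^{n-1}$, and $d\tau=\frac12\,d\log\Lambda_1$ at $\tau=1$.
\end{proof}

\begin{lem}\label{det}
Uniformly in $w$ and in admissible $\lambda$,
\[
\Phi(w)=(1+o(1))\,\frac{\Gamma(n)\,e^{\Psi(z_1)}}{\sqrt{2\pi\Psi''(z_1)}}\ w^T|D-z_1|^{-1}w .
\]
\end{lem}

\begin{proof}
We first remove the restriction in $\Phi$, using concentration of a regularized linear statistic as in Guionnet and Zeitouni (2000). Write $B'=Y'^TY'$ and let $\tau_1,\dots,\tau_{p-1}$ be the singular values of $Y'D_w^{-1/2}$, padded with zeros if necessary.

The eigenvalues of $D_w$ interlace those of $D$, so (F4) applies to $D_w/\lambda$ along any sequence of choices of $A$ and $w$. The extreme $\tau_j^2$ is thus $\lambda_0/\lambda+o_P(1)$. The ordered vector $(\tau_j)$ is a $Cp^{-1/2}$-Lipschitz function of $Y'$. By Gaussian concentration there is $\delta_1>0$ such that the event
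\[
\mathcal E=\{\eps(1-\tau_j)\ge\delta_1\text{ for all }j\}
\]
has probability at least $1-e^{-cp}$.

Let $N=\sum_j\log[(1+\tau_j)\max(|1-\tau_j|,\delta_1)]$. Then $|\det(\eps(D_w-B'))|\le e^N\det D_w$ always, and on $\mathcal E$ the determinant equals $e^N\det D_w$. The function $N$ is $C$-Lipschitz in $Y'$, so $\E e^{2N}\le Ce^{2\E N}\le C(\E e^N)^2$. By the Cauchy--Schwarz inequality, both $\Phi(w)$ and $\E\det(\eps(D_w-B'))$ equal $(1+o(1))\det D_w\,\E e^N$.

Next we compute the unrestricted expectation. A principal minor of $B'$ of order $j$ has mean $(n-1)(n-2)\cdots(n-j)$. Expanding in an eigenbasis of $D_w$ shows that $\E\det(D_w-B')$ is $(n-1)!$ times the coefficient of $z^{n-1}$ in $e^z\det(D_w-z)$. Since $\det(D_w-z)=\det(D-z)\,w^T(D-z)^{-1}w$,
\[
\E\det(\eps(D_w-B'))=\frac{\Gamma(n)}{2\pi i}\oint_{|z|=z_1}e^zz^{-n}\det(\eps(D-z))\ w^T(\eps(D-z))^{-1}w\,dz .
\]
On the circle $z=z_1e^{it}$ we have $|d_j-z|\ge|d_j-z_1|$. So the quadratic form is largest in modulus at $t=0$. The logarithm of the modulus of the other factors, as a function of $\cos t$, has derivative
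\[
z_1\Big(1-\sum_j\frac{d_j}{|d_j-z|^2}\Big)\ge z_1^2\Psi''(z_1)\ge cp .
\]
The range $|t|>p^{-2/5}$ is therefore negligible. In the remaining range, by \eqref{z1}, the quadratic form is $(1+o(1))\,w^T|D-z_1|^{-1}w$, and the other factors equal
\[
\exp\{\Psi(z_1)-z_1^2\Psi''(z_1)t^2/2+O(p|t|^3)\}.
\]
The Gaussian integral gives the result.
\end{proof}

\begin{lem}\label{tail}
For admissible $\lambda$,
\begin{equation}\label{crude}
\log h(\lambda)=-pI_A(\lambda)+O(\log(p\lambda)).
\end{equation}
For strictly subcritical $\lambda$,
\begin{equation}\label{sharp}
h(\lambda)=(1+o(1))\Big(\frac{z_1}{2\pi z_2|\Psi''(z_2)|}\Big)^{1/2}\frac{e^{-pI_A(\lambda)}}{|z_2-z_1|}.
\end{equation}
\end{lem}

\begin{proof}
\emph{Step 1: reduction to one real integral.} Insert Lemma \ref{det} into Lemma \ref{exact}, and use
\[
\xi^{-(n+1)/2}=\frac1{2^{(n+1)/2}\Gamma(\frac{n+1}2)}\int_0^\infty s^{(n-1)/2}e^{-s\xi/2}\,ds,\qquad \xi=w^TD^{-1}w .
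\]
This leaves a spherical integral of $e^{-w^T(D+sD^{-1})w/2}$. We express it through a tilted Gaussian vector, as Guionnet and Ma\"{\i}da (2005) do. Put
\[
P(d)=d^2-yd+s,\qquad H(s,y)=n\log s-y-\sum_j\log P(d_j),
\]
on the set where $s>0$ and all $P(d_j)>0$. In $y$, the function $H$ is strictly convex and tends to infinity at both ends of its domain. Let $y(s)$ be the minimizer and $\varphi(s)=H(s,y(s))$. At $y=y(s)$ the weights $\omega_j=d_j/P(d_j)$ sum to one.

Let $V$ have independent $N(0,\omega_j)$ coordinates in an eigenbasis of $D$, and let $\varrho(s)$ be the density of $|V|^2$ at $1$. For a continuous function $\chi$, polar coordinates give
\[
\int_{S^{p-1}}e^{-w^T(D+sD^{-1})w/2}\chi(w)\,dw
=2(2\pi)^{p/2}e^{-y(s)/2}\Big(\prod_j\omega_j\Big)^{1/2}\varrho(s)\,\E\big[\chi(V)\,\big|\,|V|=1\big].
\]
Write $\nu(s)=\E[V^T|D-z_1|^{-1}V\mid |V|=1]$. The duplication formula for $\Gamma$ now yields
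\begin{equation}\label{oneint}
f(\lambda)=(1+o(1))\,\frac{e^{\Psi(z_1)}}{\sqrt{8\pi\Psi''(z_1)}}\int_0^\infty s^{-1/2}e^{\varphi(s)/2}\varrho(s)\nu(s)\,ds .
\end{equation}

\emph{Step 2: $\varphi$ has a single critical point.} We have
\begin{equation}\label{phiprime}
\varphi'(s)=\frac ns-\sum_j\frac{\omega_j}{d_j},\qquad \frac1{d_p}\le\sum_j\frac{\omega_j}{d_j}\le\frac1{d_1}.
\end{equation}
So $\varphi$ attains its maximum. At any critical point, $\sum_jd_j/P(d_j)=1$ and $\sum_j1/P(d_j)=n/s$. Factor $P(d)=(d-z)(d-z')$ over $\mathbb C$. Then
\[
\sum_j\frac1{d_j-z}=\sum_j\frac{d_j-z'}{P(d_j)}=1-\frac{nz'}s=1-\frac nz .
\]
Thus $\Psi'(z)=0$, and likewise $\Psi'(z')=0$, so both $z$ and $z'$ are real. If $z=z'$, then $z\Psi''(z)=1-\sum_j\omega_j=0$, whereas all zeros of $\Psi'$ are simple. No $d_j$ lies between $z$ and $z'$, because $P(d_j)>0$. Hence $\{z,z'\}=\{z_1,z_2\}$.

It follows that $\varphi$ increases up to $\hat s=z_1z_2$ and decreases afterwards. For $(z,z')$ near $(z_1,z_2)$,
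\begin{equation}\label{split}
H(zz',z+z')=-\Psi(z)-\Psi(z').
\end{equation}
In particular $\Psi(z_1)+\varphi(\hat s)/2=-pI_A(\lambda)$.

\emph{Step 3: bounds in both phases.} We claim that $c\le\varrho(s)\le p/2$ for all $s$. By polar coordinates, the density of $|V|^2$ at $t\le1$ is at least $t^{p/2-1}\varrho(s)$. Integration over $[0,1]$ gives the upper bound.

For the lower bound, $X=|V|^2-1$ is centered and satisfies $\E X^4\le15(\E X^2)^2$. By H\"older's inequality,
\[
\PP(\pm X>0)\ge\frac{(\E|X|)^2}{4\E X^2}\ge\frac{(\E X^2)^2}{4\E X^4}\ge\frac1{60}.
\]
Markov's inequality then shows that $|V|^2$ falls in each of $[0,1]$ and $[1,120]$ with probability at least $1/120$. A sum of independent gamma variables is self-decomposable, and hence unimodal (Yamazato, 1978). So on one of these two intervals the density is largest at $1$. This proves the claim.

By \eqref{phiprime}, $\hat s\in[nd_1,nd_p]$, $|s\varphi'(s)|\le Cp$ for $s\le2nd_p$, and $\varphi'(s)\le-1/(2d_p)$ for larger $s$. Hence $\int s^{-1/2}e^{\varphi(s)/2}ds$ lies between $c/p$ and $C$ times $\hat s^{1/2}e^{\varphi(\hat s)/2}$. Also $\nu(s)\asymp1/(p\lambda)$ by \eqref{z1}. Therefore
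\begin{equation}\label{fcrude}
\log f(\lambda)=-pI_A(\lambda)+O(\log(p\lambda)).
\end{equation}

\emph{Step 4: the strictly subcritical case.} Now $z_i/(p\lambda)=x_i+o(1)$, $|d_j-z_2|\asymp p$ and $-\Psi''(z_2)\asymp1/p$. In the variables $(s/p^2,y/p)$, the derivatives of $H/p$ are bounded on a fixed neighborhood of the critical point, and there $\omega_j\asymp1/p$. By \eqref{split}, at the critical point
\[
\varphi''H_{yy}=\det\nabla^2H=\frac{\Psi''(z_1)\Psi''(z_2)}{(z_2-z_1)^2},\qquad H_{yy}=\sum_j\omega_j^2 .
\]
So the maximum of $\varphi$ is uniformly nondegenerate in these variables. By Steps 2 and 3, the part of \eqref{oneint} outside the neighborhood is exponentially smaller than the whole.

Inside it, the local central limit theorem gives $\varrho(s)\sim(4\pi H_{yy})^{-1/2}$. The product $\varrho(s)\,\E[V_j^2\mid|V|=1]$ equals $\omega_j$ times the density at $1$ of $|V|^2+\omega_j\chi^2_2$, with an independent $\chi^2_2$. The same theorem applies to this density, uniformly in $j$. Hence $\nu(s)\sim\sum_j\omega_j/|d_j-z_1|$. At $\hat s$, partial fractions and \eqref{z1} give
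\[
\sum_j\frac{\omega_j}{d_j-z_1}=\frac1{z_2-z_1}\Big(1-\sum_j\frac{d_j}{(d_j-z_1)^2}\Big)=\frac{z_1\Psi''(z_1)}{z_2-z_1}.
\]
Laplace's method contributes the factor $(4\pi/|\varphi''(\hat s)|)^{1/2}$, and \eqref{oneint} becomes
\begin{equation}\label{fsharp}
f(\lambda)=(1+o(1))\Big(\frac{z_1}{8\pi z_2|\Psi''(z_2)|}\Big)^{1/2}e^{-pI_A(\lambda)} .
\end{equation}

\emph{Step 5: integration.} We have $h(\lambda)=\int_0^\infty f(\lambda e^{\eps t})\,dt$. When $\eps=-1$, this involves arguments near zero, which need a separate bound. In that case $\Phi\le\E\det B'\le n^{p-1}$, so Lemma \ref{exact} and Stirling's formula give
\[
f(\lambda')\le C^p(\lambda')^{(n-p+1)/2}.
\]
Since $\lim b>1$, arguments below a sufficiently small constant contribute at most $e^{-p(I_A(\lambda)+1)}$.

All other arguments are admissible after decreasing $\delta_0$. Thus \eqref{crude} follows from \eqref{fcrude} and \eqref{slope}. These estimates also show that the range $t>p^{-1/2}$ is negligible. For strictly subcritical $\lambda$, \eqref{fsharp} and \eqref{slope} then give $h(\lambda)\sim2f(\lambda)/|z_2-z_1|$, which is \eqref{sharp}.
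\end{proof}

The last lemma shows how the rate depends on $A$. This is where the two phases separate.

\begin{lem}\label{rate}
For admissible $\lambda$,
\begin{equation}\label{rate1}
pI_A(\lambda)=pI(\lambda)+\frac p2(\lambda-\lambda_*)(\ell_*-x_*)\,\mathbf 1\{\lambda\text{ is supercritical}\}+O(\lambda p^{4\eta}).
\end{equation}
For strictly subcritical $\lambda$, we have $z_i/(p\lambda)=x_i+O(p^{-1+\eta})$ and
\begin{equation}\label{rate2}
pI_A(\lambda)=pI(\lambda)+\tfrac12\big(\cL(x_2)-\cL(x_1)\big)+o(1).
\end{equation}
\end{lem}

\begin{proof}
Let $\psi_A=\psi+\cL/p$. By \eqref{Psipsi}, $2I_A$ is the maximum of $\psi_A$ between $x_0$ and $\ell_*$, minus its minimum on the other side of $x_0$. The same description, with $\psi$ and $x_*$, gives $2I$.

In the strictly subcritical case, $x_1$ and $x_2$ are nondegenerate critical points at a fixed distance from the spectrum. By (F1), adding $\cL/p$ moves them by $O(p^{-1+\eta})$. The critical values of $p\psi_A$ are therefore $p\psi(x_i)+\cL(x_i)+O(p^{-1+2\eta})$. This proves \eqref{rate2}.

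In general, the minima of $p\psi_A$ and $p\psi$ differ by $O(p^\eta)$, and it remains to compare the maxima. Put $\tilde x=x_*-\eps p^{-2/3+2\eta}$, and number the eigenvalues starting from the edge $x_*$. If $x$ lies between $x_0$ and $\tilde x$, then $\ell_j$ and the $j$th quantile interval are at distance at least $cp^{-2/3}(j^{2/3}+p^{2\eta})$ from $x$. Rigidity gives
\begin{equation}\label{outer}
|\cL(x)|\le Cp^\eta\sum_jj^{-1}\le Cp^\eta\log p,\qquad
|\cL'(x)|\le Cp^{2/3+\eta}\sum_jj^{-5/3}\le Cp^{2/3+\eta}.
\end{equation}

Let $Q(x)=p\psi(x_*)+p(\lambda-\lambda_*)(x-x_*)$. Since $g(x)-g(x_*)=O(|x-x_*|^{1/2})$,
\begin{equation}\label{linear}
p\psi(x)=Q(x)+O(p^{3\eta})\qquad\text{between $\tilde x$ and $x_*$.}
\end{equation}
For $x$ between $\tilde x$ and $\ell_*$, put $\zeta_j=(x-\tilde x)/(\ell_j-\tilde x)\in[0,1)$. Then
\[
\sum_j\log|\ell_j-x|=\sum_j\log|\ell_j-\tilde x|+\sum_j\log(1-\zeta_j).
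\]
By \eqref{outer} and the distance bound above,
\[
\sum_j\zeta_j=p(x-\tilde x)g(x_*)+O(p^{3\eta}),\qquad
\sum_j\zeta_j^2\le C\sum_j\min(1,p^{4\eta}j^{-4/3})\le Cp^{3\eta}.
\]
Always $\log(1-\zeta_j)\le-\zeta_j$. If $|x-\ell_*|\ge1/p$, then also $\log(1-\zeta_j)\ge-\zeta_j-C\zeta_j^2\log p$. Hence, between $\tilde x$ and $\ell_*$,
\begin{equation}\label{inner}
p\psi_A(x)\le Q(x)+Cp^{4\eta},\qquad\text{and}\qquad p\psi_A(x)\ge Q(x)-Cp^{4\eta}\ \text{ if }|x-\ell_*|\ge1/p .
\end{equation}

Suppose $\lambda$ is subcritical. Then $Q$ decreases as $x$ moves from $\tilde x$ towards the spectrum. By \eqref{outer}--\eqref{inner}, the maxima of $p\psi_A$ and of $p\psi$ are both within $O(p^{4\eta})$ of the maximum of $p\psi$ between $x_0$ and $\tilde x$.

Suppose $\lambda$ is supercritical. Then $\psi$ and $Q$ are nondecreasing as $x$ moves from $x_0$ towards the spectrum. By the same estimates, the maximum of $p\psi_A$ is at most $Q(\ell_*)+Cp^{4\eta}$. Its value at $\ell_*-\eps/p$ is at least $Q(\ell_*)-C(p^{4\eta}+\lambda)$. The maximum of $p\psi$ is $Q(x_*)$. This proves \eqref{rate1}.
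\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemma \ref{alg} and the assumptions on $m$, we can fix $\delta_0$ so that a neighborhood of $\lambda_m$ is admissible. By (F1) we may assume that $A$ is rigid. Given $A$, the roots are independent, so
\begin{equation}\label{product}
\PP(T\le\eps\log\lambda_m+t\mid A)=\big(1-h(\lambda_me^{\eps t})\big)^m .
\end{equation}

(i) Here $\lambda_m$ converges, and its neighborhood is strictly subcritical for small $\delta_0$. Let $t=O(\log p/p)$. By \eqref{slope} and Lemma \ref{rate},
\[
pI_A(\lambda_me^{\eps t})=\log m+p\kappa t-W+o(1),\qquad W=\tfrac12\big(\cL(x_1)-\cL(x_2)\big).
\]
We have $z_i\sim p(u_i+b-1)$ and $z_2|\Psi''(z_2)|\sim x_2L'(x_2)/\lambda_m$. So \eqref{sharp} and \eqref{ids} give
\[
m\,h(\lambda_me^{\eps t})=(1+o(1))\,K_0\,p^{-1/2}e^{W-p\kappa t},\qquad
K_0^2=\frac{|u_1|(u_1+b-1)(1-u_2^2/a)}{2\pi|u_2-u_1|^3}.
\]
By (F3), $W$ is asymptotically normal, with mean and variance
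\[
\beta=\frac14\log\frac{a-u_1^2}{a-u_2^2},\qquad \frac12\log\frac{(a-u_1u_2)^2}{(a-u_1^2)(a-u_2^2)}=\sigma^2 .
\]
The last equality uses \eqref{ids} and $(a-u_1^2)(a-u_2^2)=(a-u_1u_2)^2-a(u_2-u_1)^2$. It also shows that $0<\sigma_\infty<\infty$.

Since $|u_2-u_1|=2\kappa$, the same identities give $K_0e^{\beta+\sigma^2/2}=K$. Choose $t$ so that $p\kappa t=y-\frac12\log p+\log K$. Then the right side of \eqref{product} converges in distribution to
\[
\exp\big(-e^{-y+\sigma_\infty Z-\sigma_\infty^2/2}\big).
\]
It is bounded, so its expectation converges too. The limit is $\PP(G+\sigma_\infty Z-\sigma_\infty^2/2\le y)$.

(ii) Where $x_i$ is not constant, $dx_i/d\lambda=1/L'(x_i)$, which is $O(\lambda^{-2})$ on the admissible range. So for $|t|\le p^{-1/2}$,
\[
pI(\lambda_me^{\eps t})=\log m+p\kappa t+O(\lambda_m).
\]
Put $t_A=\eps q(x_*-\ell_*)/x_*$. Since $q$ is bounded, $t_A=O(p^{-2/3+\eta})$. By the definition of $q$, the second term on the right of \eqref{rate1} equals $-p\kappa t_A$ at $\lambda_m$. It changes by $O(\lambda_m)$ over our range of $t$. Lemmas \ref{tail} and \ref{rate} now give
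\[
\log\big(m\,h(\lambda_me^{\eps t})\big)=-p\kappa(t-t_A)+O(\lambda_mp^{4\eta}).
\]
We have $\kappa\ge c\lambda_m$, so the right side tends to $\mp\infty$ at $t=t_A\pm p^{-1+5\eta}$. By \eqref{product}, uniformly over rigid $A$,
\begin{equation}\label{quenched}
\PP\big(|T-\eps\log\lambda_m-t_A|>p^{-1+5\eta}\mid A\big)\to0 .
\end{equation}
As $\eta$ can be arbitrarily small, this proves \eqref{expansion}.

Now let $\log m\ge c_*p+p^{2/3+\delta}$, where we may assume $\delta<1/3$. Since $I'$ is bounded on the admissible range, $\eps(\lambda_m-\lambda_*)\ge cp^{-1/3+\delta}$, and hence $q\ge cp^{-1/3+\delta}$. For $5\eta<\delta$, the error in \eqref{quenched} is $o(qp^{-2/3})$. The Tracy--Widom limit follows from (F2).

(iii) Let $A_t$ be obtained from $A$ by multiplying the eigenvalue $p\ell_*$ by $e^t$. Let $T(t)$ be the statistic computed from $A_t$ and the same $B_k$. Then $e^{T(t)}$ is the maximum over $k$ of the largest eigenvalue of $B_k^{\eps/2}A_t^{-\eps}B_k^{\eps/2}$. It is therefore a supremum of functions $\alpha_1+\alpha_2e^{-\eps t}$ with $\alpha_1,\alpha_2\ge0$, and $T(t)$ is convex.

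Almost surely the maximizing index is unique and its root is simple. First order perturbation of $A_t^{-1/2}B_kA_t^{-1/2}$ gives $T'(0)=-\eps(w^Te_*)^2$.

Take $t=\pm p^{-5/6}$ and $\eta<1/30$. By (F1) with $\eta/2$, and by the gap bound in (F2), with probability tending to one $A_t$ is rigid and $e^t\ell_*$ is still the extreme eigenvalue of $A_t/p$. Applying \eqref{quenched} to $A$ and to $A_t$ gives
\[
\frac{T(t)-T(0)}t=-\eps q+o_P(1)
\]
for both signs of $t$. By convexity, $T'(0)$ lies between these two quotients.
\end{proof}

\subsection{Approximate $\alpha$ level test}

Let $A\sim W_p(\Sigma_0,n_1)$ come from a control group and $B_k\sim W_p(\Sigma_k,n_2)$ from the $k$th treatment. Consider $H_0:\Sigma_1=\dots=\Sigma_m=\Sigma_0$, against the alternative that some treatment increases the variance in some direction. Take $\eps=1$, and reject when the largest of the $m$ greatest roots exceeds $(1+e^{-t_\alpha})^{-1}$, that is, when $T>t_\alpha$.

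Let $y_\alpha$ be the upper $\alpha$ quantile of $G+\sigma Z-\sigma^2/2$. By Theorem \ref{main}, the size tends to $\alpha$ if
\[
t_\alpha=\log\lambda_m+\frac{y_\alpha-\frac12\log p+\log K}{p\kappa}
\qquad\text{or}\qquad
t_\alpha=\log\lambda_m+\frac{q\,F_1^{-1}(1-\alpha)}{p^{2/3}a^{1/6}x_*^{1/3}},
\]
in the regime of part (i) and in the Tracy--Widom regime of part (ii), respectively.

In the second regime, false rejections are decided by the control sample alone. By \eqref{expansion}, with probability tending to one, a true $H_0$ is rejected exactly when $\ell_1$ falls below its own $\alpha$ quantile.

This source of variation can be removed, provided that $\Sigma_0$ is known so that $\ell_1$ can be computed. Subtracting $q(x_*-\ell_1)/x_*$ from $T$ then reduces the null fluctuations from order $qp^{-2/3}$ to $O_P(p^{-1+\delta})$. The critical values $t_\alpha$ require no knowledge of $\Sigma_0$.

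\section{Numerical Illustration}

The numbers in this section are evaluations of the formulas above. They locate a design relative to the transition. They are not simulations, and they do not measure the accuracy of the limits at finite $p$.

\subsection{Equality of Covariance Matrices}

For equal sample sizes, \eqref{cstar} gives the following values.
\begin{center}
\begin{tabular}{lccc}
\hline
$a=b$ & $2$ & $4$ & $9$\\
\hline
$c_*$ for $\eps=1$ & $0.00032$ & $0.0021$ & $0.0058$\\
$c_*$ for $\eps=-1$ & $\infty$ & $0.373$ & $0.131$\\
\hline
\end{tabular}
\end{center}
For $\eps=1$, a modest number of tests already lies beyond the threshold. With $p=100$, $m=500$ and $a=b=4$, we have $\log m/p=0.062$, about thirty times $c_*$. Here $\lambda_+=4.91$, $\lambda_*=5$, $\lambda_m=5.76$ and $q=0.57$.

The opposite one-sided test behaves differently. For $\eps=-1$ a transition exists exactly when $b>1+\sqrt a$. With equal sample sizes this means $a>(3+\sqrt5)/2$. For smaller samples, part (i) of the theorem holds at every exponential rate.

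\subsection{MANOVA}

In a Gaussian multivariate linear model, $m$ mutually orthogonal hypotheses with $n_2$ degrees of freedom each give independent matrices $B_k$. The residual matrix plays the role of $A$. Theorem \ref{main} applies with $\eps=1$, and it allows $n_2<p$.

For $b=1$ and $a=4,9,25$, the thresholds are $c_*=0.026$, $0.158$ and $0.657$. In these examples, additional residual degrees of freedom postpone the transition considerably.

\section{Discussion}

When greatest root statistics share a sample, their maximum need not have a Gumbel limit. At every positive exponential rate below $c_*$, the shared sample adds a normal component, whose variance diverges as the rate approaches a finite $c_*$. Beyond $c_*$ the Tracy--Widom law returns. It now comes from the edge of the shared matrix, and its coefficient $q$ is also the squared overlap between the selected direction and the edge eigenvector.

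We have not found the limit law in the critical window. When $\log m=c_*p+O(p^{2/3})$, Theorem \ref{main} shows only that the fluctuations are $O_P(p^{-1+\delta})$ for every $\delta>0$. The spin glass analogy (Landon, 2022; Johnstone et al., 2024) suggests a sum of independent normal and Tracy--Widom variables on the scale $\log m-c_*p\asymp p^{2/3}\sqrt{\log p}$. A proof would need a sharper error term in \eqref{crude} and a limit theorem for $\cL$ at the edge, which Collins-Woodfin and Le (2022) provide at the upper edge. Another open case is the design in which all pairs of samples are compared, so that no single matrix can be conditioned on.

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Bai, Z. D. and Silverstein, J. W. (1998). No eigenvalues outside the support of the limiting spectral distribution of large-dimensional sample covariance matrices. \emph{Ann. Probab.} 26, 316--345.

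Bai, Z. D. and Silverstein, J. W. (2004). CLT for linear spectral statistics of large-dimensional sample covariance matrices. \emph{Ann. Probab.} 32, 553--605.

Baik, J. and Lee, J. O. (2016). Fluctuations of the free energy of the spherical Sherrington--Kirkpatrick model. \emph{J. Stat. Phys.} 165, 185--224.

Bloemendal, A., Erd\H{o}s, L., Knowles, A., Yau, H.-T. and Yin, J. (2014). Isotropic local laws for sample covariance and generalized Wigner matrices. \emph{Electron. J. Probab.} 19, no. 33.

Ch\'etelat, D., Narayanan, R. and Wells, M. T. (2015). On the domain of attraction of a Tracy--Widom law with applications to testing multiple largest roots. arXiv:1510.08873.

Collins-Woodfin, E. W. and Le, H. G. (2022). An edge CLT for the log determinant of Laguerre beta ensembles. arXiv:2209.03271.

Dunnett, C. W. (1955). A multiple comparison procedure for comparing several treatments with a control. \emph{J. Amer. Statist. Assoc.} 50, 1096--1121.

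Feldheim, O. N. and Sodin, S. (2010). A universality result for the smallest eigenvalues of certain sample covariance matrices. \emph{Geom. Funct. Anal.} 20, 88--123.

Finney, D. J. (1941). The joint distribution of variance ratios based on a common error mean square. \emph{Ann. Eugenics} 11, 136--140.

Guionnet, A. and Ma\"{\i}da, M. (2005). A Fourier view on the $R$-transform and related asymptotics of spherical integrals. \emph{J. Funct. Anal.} 222, 435--490.

Guionnet, A. and Zeitouni, O. (2000). Concentration of the spectral measure for large matrices. \emph{Electron. Commun. Probab.} 5, 119--136.

Husson, J. and McKenna, B. (2024). Large deviations for the largest eigenvalue of generalized sample covariance matrices. \emph{Electron. J. Probab.} 29, 1--48.

Johansson, K. (2007). From Gumbel to Tracy--Widom. \emph{Probab. Theory Related Fields} 138, 75--112.

Johnstone, I. M. (2001). On the distribution of the largest eigenvalue in principal components analysis. \emph{Ann. Statist.} 29, 295--327.

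Johnstone, I. M. (2008). Multivariate analysis and Jacobi ensembles: largest eigenvalue, Tracy--Widom limits and rates of convergence. \emph{Ann. Statist.} 36, 2638--2716.

Johnstone, I. M., Klochkov, Y., Onatski, A. and Pavlyshyn, D. (2024). Spin glass to paramagnetic transition and triple point in spherical SK model. \emph{J. Stat. Phys.} 191.

Kuriki, S. and Takemura, A. (2001). Tail probabilities of the maxima of multilinear forms and their applications. \emph{Ann. Statist.} 29, 328--371.

Landon, B. (2022). Free energy fluctuations of the two-spin spherical SK model at critical temperature. \emph{J. Math. Phys.} 63, 033301.

Maillard, A. (2021). Large deviations of extreme eigenvalues of generalized sample covariance matrices. \emph{Europhys. Lett.} 133, 20005.

Takayama, N., Jiu, L., Kuriki, S. and Zhang, Y. (2020). Computation of the expected Euler characteristic for the largest eigenvalue of a real non-central Wishart matrix. \emph{J. Multivariate Anal.} 179, 104642.

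Tracy, C. A. and Widom, H. (1996). On orthogonal and symplectic matrix ensembles. \emph{Comm. Math. Phys.} 177, 727--754.

Wachter, K. W. (1980). The limiting empirical measure of multiple discriminant ratios. \emph{Ann. Statist.} 8, 937--957.

Yamazato, M. (1978). Unimodality of infinitely divisible distribution functions of class $L$. \emph{Ann. Probab.} 6, 523--531.

\endgroup
\end{document}
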